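# AllWalks: Weinberg's Canonical Code in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Weinberg's algorithm from 1966 walks through a triconnected planar graph once from every directed edge and keeps the lexicographically least of the resulting codes. It takes quadratic time, and it is the most expensive pre-processing step of the planar graph neural network PlanE. Faster isomorphism tests have long been known, but they do not produce this code. We ask how much of the work can be shared between the walks, and determine the answer up to a constant factor. All Weinberg walks of an $n$-node graph are generated by a single straight-line program of size $O(n^{3/2})$, and some graphs require size $\Omega(n^{3/2})$. Our algorithm, AllWalks, builds this program and sorts all the codes in deterministic time $\widetilde O(n^{3/2})$. In particular, it computes Weinberg's canonical code in truly subquadratic time. The same program averages a linear recurrent encoder exactly over all walks.

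## 1 Introduction

Weinberg's code [25] is a classical complete invariant of triconnected planar graphs. It is used to classify polyhedral cells in materials science [15], and it is a subroutine of the practical isomorphism test of Kukluk, Holder, and Cook [14]. Dimitrov et al. [5] brought it to representation learning: their framework PlanE encodes each triconnected component by reading the node representations along the walk that attains the code.

A single walk takes linear time, but the code is a minimum over linearly many walks. Dimitrov et al. identify this minimization as the source of their quadratic pre-processing cost. They report 3.7 hours of pre-processing on a graph with 93,366 nodes, against 2.2 seconds for a training epoch, and suggest running the walks in parallel. This leaves the total work unchanged, and raises a natural question: *how much work can the walks from different starts share?*

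It is not clear that they can share much. Each walk is a depth-first search, so what it does in a region depends on everything it has visited before. A region with $b$ boundary edges can be entered about $b$ times, and there are exponentially many conceivable ways of traversing it. We show that only $O(b^2)$ of these occur among the walks that start outside the region.

Our contributions are the following:

- We introduce AllWalks (Section 5), which sorts all codes of a labeled triconnected planar graph in deterministic time $\widetilde O(n^{3/2})$ (Theorem 6.1). To our knowledge, this is the first improvement on the $O(n^2)$ worst-case bound for computing Weinberg's canonical code.
- We prove that generating all walks by concatenation takes $\Theta(n^{3/2})$ operations in the worst case (Theorem 6.2). This also yields an encoder for triconnected components that reads every walk in subquadratic time, and is invariant, complete, and continuous in the features (Corollary 6.8).

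Full proofs and the runtime analysis appear in the appendix.

## 2 A primer on plane graphs, words, and straight-line programs

**Plane graphs.** Throughout, $G=(V,E,\zeta)$ is a simple biconnected graph with $n\ge3$ nodes and $m\le 3n-6$ edges, embedded in the sphere with face set $F$. The labels $\zeta(u)$ come from an ordered set and can be compared in constant time. A *dart* $d=(u,v)$ is an edge directed from its tail $u$ to its head $v$. We write $\bar d$ for its reverse, and $\rho(d)$ for the next dart counterclockwise around its tail. A triconnected planar graph has exactly two embeddings, which are mirror images [26].

**Cells and corners.** The *radial graph* $Q$ has node set $V\cup F$ and joins each node of $G$ to its incident faces. It is a simple bipartite plane graph. Each face of $Q$ is bounded by a 4-cycle and contains exactly one edge of $G$. We call these faces *cells* and identify them with $E$. The dual of $Q$ is a 4-regular plane multigraph $M$ on the cells, and adjacency and connectivity of cells always refer to $M$. A *corner* is a pair $(x,e)$ of a cell $e$ and one of its four nodes $x$. We identify the dart $(u,v)$ with the corner $(u,uv)$.

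**Straight-line programs.** A *straight-line program* (SLP) is a list of words, each of which is a single letter or the concatenation of two earlier words. Its *size* is the length of the list, and it *generates* the words in the list.

**Dynamic words.** We work on a word RAM, and $\widetilde O$ hides factors polylogarithmic in $n$. Mehlhorn, Sundar, and Uhrig [17] maintain a collection of words under non-destructive concatenation, splitting, and equality tests, in deterministic polylogarithmic time per operation. We also keep each word as a persistent balanced tree with letter counts, which lets us access, count, and locate letters. Binary search then gives lexicographic comparison. All these *word operations* take time $\widetilde O(1)$.

## 3 Related work

Planar graph isomorphism can be decided in time $O(n\log n)$ for triconnected graphs [10], and in linear time in general [11]. These algorithms refine partitions or contract the graph, and they do not order Weinberg's codes. Space-efficient algorithms also replace Weinberg's code by a different one [4, 24]. Finding a prescribed lexicographic minimum can be harder than finding some canonical form [1]. For labeled cycles it is the least circular shift problem, which Booth [3] solves in linear time. For triconnected planar graphs, the best bound we are aware of is the original $O(n^2)$ [5, 14, 25].

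The closest techniques concern distances. Li and Parter [16] showed that the nodes of an unweighted plane graph have $O(b^3)$ distance patterns to a face of length $b$. Mozes et al. [19] studied how these patterns change along an edge, and Fredslund-Hansen et al. [8] recently proved the tight bound $O(b^2)$. Zheng and Prigan [27] use a pseudoline property of such distance vectors to compute the planar diameter in time $\widetilde O(n^{3/2})$. We need the quadratic count of patterns, and for completeness we derive it from a bound on weakly separated sets [21, 23], claiming no novelty for that step. Our boundary tables and monotone searches follow ideas of Fakcharoenphol and Rao [7]. Distances alone do not determine a Weinberg walk, since all starts at one node have the same distances. We identify the missing information, and show that it costs only a constant factor.

To pass from depth-first search to shortest paths, we use Kauffman's Clock Theorem [12]. Extreme states in that theorem and its generalizations are known to arise from depth-first constructions [9], and extreme planar circulations are known to arise from shortest paths [13]. Lemma 6.3 is a version of these correspondences in which the order on paths does not depend on the start. Finally, averaging an encoder over a set of orderings is an instance of frame averaging [22], and the discontinuities caused by selecting a canonical ordering are studied in [6].

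## 4 Weinberg's algorithm

**Generating a tour.** A *start* is a dart $s$. Let $r$ be its tail and $f_0$ the face on its right. Run a depth-first search from $r$ that scans the darts at $r$ in the order $s,\rho(s),\rho^2(s),\dots$. At a node discovered through a dart $d$, it scans $\rho(\bar d),\rho^2(\bar d),\dots,\bar d$. Every dart is scanned once and has one of four *types*:

- *down*, if it discovers its head;
- *up*, if it returns to the parent;
- *open*, if it is the first scanned dart of a non-tree edge;
- *close*, if it is the second scanned dart of a non-tree edge.

The *tour* $\tau_s$ lists the $2m$ darts with their types, in scanning order. It is the orbit of $s$ under the cyclic permutation

$$
\mathrm{next}(d)=\begin{cases}\rho(\bar d)&\text{if $d$ is down or up},\\ \rho(d)&\text{if $d$ is open or close}.\end{cases}\tag{1}
$$

As in every depth-first search, an open dart points to a proper ancestor of its tail. We also use the standard properties of the tour of a plane spanning tree [2, 20]. The down/up pairs are nested like parentheses, and so are the open/close pairs. The non-tree edges form a spanning tree of the dual, and every face other than $f_0$ lies to the left of exactly one open dart.

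**Generating a code.** The *walk* $\omega_s$ is the sequence of darts obtained from $\tau_s$ by keeping the down and up darts, replacing each open dart $d$ by $d\,\bar d$, and deleting the close darts. Let $\kappa(u)$ be the discovery number of $u$. Then $\mathrm{code}(s)$ lists the pair $(\kappa(u),\zeta(u))$ for each of the $2m+1$ successive nodes of the walk. The canonical code of a triconnected graph, called TriCode in [5], is the lexicographically least of the $4m$ codes given by all starts in both embeddings.

## 5 AllWalks: Sharing work between starts

AllWalks divides the cells recursively into pieces. For each piece, it groups starts whose tours agree on that piece, and assembles this part of the tour once per group. The groups are defined by shortest paths in $Q$, with ties broken by the embedding.

**Keys.** Let $c$ be a corner at $x$, and let $xx'$ be the edge of $Q$ that follows $c$ clockwise around $x$. There are two moves from $c$:

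- The *advance* $\mathtt a$ runs along $xx'$ to the corner of the same cell at $x'$. This is the corner that follows $xx'$ clockwise around $x'$.
- The *turn* $\mathtt t$ crosses $xx'$ to the next corner at $x$.

For a word $w$ over these moves, let $\|w\|$ be its number of advances. Write $\prec$ for the lexicographic order with $\mathtt a\prec\mathtt t$, in which proper prefixes come first. Set $w<w'$ if $\|w\|<\|w'\|$, or if $\|w\|=\|w'\|$ and $w\prec w'$. Equivalently, words $\mathtt t^{k_0}\mathtt a\mathtt t^{k_1}\cdots\mathtt a\mathtt t^{k_j}$ are compared by $j$ and then lexicographically by $(k_0,\dots,k_j)$. Hence $<$ is a well-order, the empty word is least, and

$$
w<w'\ \Longrightarrow\ uwv<uw'v.\tag{2}
$$

For a connected set $Z$ of cells, let $Q_Z$ be the subgraph of $Q$ formed by their edges. A *$Z$-route* is a sequence of moves whose advances run along edges of $Q_Z$. Turns are unrestricted. For corners $c,c'$ at nodes of $Q_Z$, let $\mathrm{key}_Z(c,c')$ be the $<$-least word of a $Z$-route from $c$ to $c'$. Its number of advances is the distance in $Q_Z$ between the two nodes. By (2), every part of an optimal route is optimal. An optimal route therefore repeats no corner, and keys have length $O(n)$.

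**Pieces and holes.** A *piece* $X$ is a nonempty connected set of cells, and its *holes* are the components of $M-X$. For any set $Z$ of cells, let $b(Z)$ count the edges of $Q$ between $Z$ and its complement. We measure a piece by

$$\mu(X)=\sqrt{|X|}+b(X).$$

A hole $Y$ and its complement are both connected, so the edges between them form a simple cycle of $Q$, of length $b(Y)$. These lengths sum to $b(X)$ over the holes of $X$.

The side of this cycle opposite to $Y$ is a face of $Q_Y$. At each node of the cycle, the corners in that face are consecutive. In clockwise order, we call the first of them a *port* of $Y$ and the last an *inlet* of $Y$. Both lie in cells of $X$. A route can leave $Y$ only by turning onto a port, and can enter $Y$ only by turning from an inlet. We number the ports $y_1,\dots,y_{b(Y)}$ cyclically, in the direction in which advances traverse that face.

**Profiles.** The *profile* on $Y$ of a start $s$ in $Y$ is the pair $(\pi,\sigma)$, where

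$$
\pi_i=\|\mathrm{key}_Y(s,y_i)\|-\|\mathrm{key}_Y(s,y_{i-1})\|\in\{-1,1\},
$$

and $y_\sigma$ is the port whose key is $\prec$-least. Two starts belong to the same *class* of $X$ if they are equal, or if they lie in the same hole of $X$ and have the same profile on it.

The algorithm has four steps.

**Split.** Starting from $E$, divide each piece into two pieces until only single cells remain.

**Descend.** At the root $E$, every start is its own class. Working top-down, map each class of a piece to the class of each child that contains it.

**Assemble.** The *$X$-segments* of a tour are its maximal blocks of consecutive darts in $X$. Working bottom-up, build the $X$-segments of each class of $X$ by concatenating segments of the two children. At the root, this gives every tour.

**Compare.** Annotate the resulting SLP so that two codes can be compared without expanding them, and sort.

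## 6 Efficiency and optimality of AllWalks

Our main result computes exactly the code that Weinberg's algorithm returns.

**Theorem 6.1.** *For every labeled triconnected planar graph with $n$ nodes, AllWalks sorts the $4m$ pairs of an embedding and a start by their codes, in deterministic time $\widetilde O(n^{3/2})$. In particular, it computes the canonical code, and all pairs that attain it, within this time.*

The exponent reflects exactly how much the walks have in common.

**Theorem 6.2.**

1. *For every simple biconnected plane graph with $n$ nodes, there is an SLP of size $O(n^{3/2})$ that generates all tours, and likewise one that generates all walks. Both can be built in deterministic time $\widetilde O(n^{3/2})$.*
2. *For infinitely many $n$, there is a triconnected plane graph with $n$ nodes for which every SLP generating all walks, or all tours, has size $\Omega(n^{3/2})$.*

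The upper bounds rest on five lemmas. The first removes the dependence of the search on its history. Call a corner $c$ *marked* for $s$ if $\mathrm{key}_E(s,c)$ ends in an advance and $c$ is not at $f_0$.

**Lemma 6.3.** *For every start $s$, each cell $e=uv$ has exactly one marked corner. If it is at $v$, then $(u,v)$ is down and $(v,u)$ is up. If it is at a face $g$, then the dart of $e$ with $g$ on its left is open, and its reverse is close. If $s$ is not in $e$, the marked corner is determined by the profile of $s$ on $E\setminus\{e\}$.*

Intuitively, the depth-first parent of $v$ is its predecessor on the face from which a breadth-first search of $Q$ reaches $v$. Next, we count profiles.

**Lemma 6.4.** *The starts in a hole $Y$ have at most $2(b(Y)^2+1)$ profiles on $Y$.*

Counting $\pi$ and $\sigma$ separately would give a cubic bound. We avoid this by recovering both, up to one bit, from the distance pattern of a single node or edge midpoint. The next lemma lets Descend process a whole class at once.

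**Lemma 6.5.** *Let a piece $X$ be split into pieces $X'$ and $X''$. Let $Y'$ be the hole of $X'$ that contains $X''$, and let $Y\subseteq Y'$ be a hole of $X$. For a start in $Y$, its profile on $Y$ determines its profile on $Y'$. Given $\mathrm{key}_{Y'}(y,c)$ for all ports $y$ of $Y$ and $c$ of $Y'$, the new profile can be computed in time $\widetilde O(b(Y)+b(Y'))$.*

A piece thus has $O(\mu(X)^2)$ classes, and each will cost $O(\mu(X))$ concatenations. A suitable decomposition bounds the total.

**Lemma 6.6.** *Split can be carried out in time $\widetilde O(n^{3/2})$ so that the two children of each piece $X$ share $O(\sqrt{|X|})$ edges of $Q$, and $\sum_X\mu(X)^3=O(n^{3/2})$.*

Finally, the SLP does not contain the numbers $\kappa$, which differ between starts even on a shared segment. We can nevertheless compare codes.

**Lemma 6.7.** *Given SLPs of total size $S$ for the tours of $G$ and of its mirror image, after time $\widetilde O(S)$ any two codes can be compared in time $\widetilde O(1)$.*

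**Consequences for PlanE.** The triconnected components of an $n$-node planar graph have total size $O(n)$. Theorem 6.1 therefore computes all their canonical codes in time $\widetilde O(n^{3/2})$. The SLP also allows an encoder that does not select a walk at all. For each type $\theta$, let $A_\theta$ be a matrix-valued MLP, and set

$$
\widehat{\mathbf h}_G=\mathrm{MLP}\Bigg(\sum_{s}\mathrm{MLP}\Big(\prod_{((u,v),\theta)\in\tau_s}A_\theta(\mathbf h_u\,\|\,\mathbf h_v)\Big)\Bigg),\tag{3}
$$

where the sum covers all starts in both embeddings and the product follows the tour.

**Corollary 6.8.** *On triconnected planar graphs, (3) is isomorphism invariant and continuous in the node features. Any two non-isomorphic labeled graphs are distinguished by some parametrization with $2\times2$ matrices. After feature-independent pre-processing in time $\widetilde O(n^{3/2})$, evaluating (3) takes $O(n)$ MLP calls and $O(n^{3/2})$ matrix products.*

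By Theorem 6.2, this number of products is optimal among evaluation schemes that use only associativity.

## 7 Limitations, discussions, and outlook

The lower bound concerns generating all walks by concatenation. It does not rule out a near-linear algorithm that finds only the least code, and we leave this question open. If an application only needs an isomorphism test, the classical algorithms [10, 11] remain faster. AllWalks applies when Weinberg's code itself, the order of the rooted codes, or an aggregate over all walks is required.

Our results are asymptotic. We have not implemented the algorithm or optimized its constants and logarithmic factors. The proofs also use the sphere in several places, most visibly through the Clock Theorem, and it would be interesting to know whether the walks on a surface of fixed genus admit a subquadratic SLP.

## A Proofs of the statements

We use three published theorems, in the following forms.

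**Clock Theorem** ([12, Theorem 2.5]; see also [9, Theorem 4.2]). Fix adjacent nodes $r,f_0$ of $Q$. A *state* is a set of corners that contains exactly one corner of each cell, exactly one corner at each node other than $r,f_0$, and none at these two nodes. Call it *extreme* if there is no edge $xx'$ of $Q$ for which it contains both the corner following $xx'$ clockwise at $x$ and the corner following $xx'$ clockwise at $x'$. Then there is exactly one extreme state.

This is Kauffman's theorem for the universe $M$ with starred regions $r,f_0$. Since $Q$ has no parallel edges, every transposition exchanges the two corners following one edge of $Q$ with the two corners preceding it. An extreme state is thus one that admits no transposition in one of the two directions.

**Scott's bound** ([23]; see also [21, Theorem 3.3]). Two $k$-subsets $I,J$ of $\{1,\dots,N\}$ are *weakly separated* if no four cyclically ordered elements belong alternately to $I\setminus J$ and $J\setminus I$. A family of pairwise weakly separated $k$-subsets has at most $k(N-k)+1$ members.

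**Miller's theorem** [18]. Consider a biconnected plane graph with $N$ nodes and faces of bounded length. Give its faces nonnegative weights of total $W$, each at most $2W/3$. Then one can find, in linear time, a simple cycle of length $O(\sqrt N)$ with weight at most $2W/3$ on each side.

We first describe the lexicographic order of keys. A *sector* of $Q_Z$ is a maximal run of corners around a node of $Q_Z$ that are not separated by an edge of $Q_Z$.

**Lemma A.1.** *Let $Z$ be a connected set of cells and $s$ a start in $Z$. Consider the keys $\mathrm{key}_Z(s,\cdot)$.*

1. *At each node of $Q_Z$ other than $r$, exactly one corner has a key ending in $\mathtt a$. At $r$, there is none.*
2. *List the sectors of a face of $Q_Z$ in the cyclic order in which advances traverse the face. Sorting them by the $\prec$-order of the keys of their first corners gives a rotation of this list.*

*Proof.* The keys at $r$ consist of turns only. At any other node, let $c$ be the corner with the $<$-least key $w$. This key ends in $\mathtt a$, since otherwise the previous corner would have a smaller key. Suppose another corner $c'$ at this node has a key $w'$ ending in $\mathtt a$. As $\|w\|=\|w'\|$, neither word is a prefix of the other. Hence $w\mathtt t^j<w'$ for every $j$, although some such word leads to $c'$. This contradiction proves (1), and shows that all other corners at the node are reached from $c$ by turns.

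The final advances of the keys in (1) form a spanning tree $T$ of $Q_Z$. The keys are closed under prefixes, and $\prec$ is the preorder of their prefix tree. This is the order in which corners are met by starting at $s$, advancing whenever the next edge is in $T$, and turning otherwise. In other words, it is the boundary order of the unique face of $T$.

Now obtain $T$ from $Q_Z$ by deleting the other edges one at a time. Each deleted edge lies on a cycle, so it separates two different faces. Its deletion splices their cyclic sequences of corners and preserves the cyclic order within each. This proves (2). ∎

### A.1 Reading types from keys

*Proof of Lemma 6.3.* We show that the marked corners form an extreme state, that the search also defines an extreme state, and then apply the Clock Theorem. All keys are $\mathrm{key}_E(s,\cdot)$.

**The marked corners form a state.** Let $c_0,c_1,c_2,c_3$ be the corners of a cell, in the $\prec$-order of their keys. By Lemma A.1, an advance leads from $c_i$ to $c_{i+1}$. The distance from $r$ changes by $\pm1$ at each of the four steps around the cell, so it increases from $c_i$ to $c_{i+1}$ for some $i\le2$. For any such $i$, optimality gives

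$$\mathrm{key}(c_i)\prec\mathrm{key}(c_{i+1})\preceq\mathrm{key}(c_i)\,\mathtt a.$$

No word lies strictly between $w$ and $w\mathtt a$ under $\prec$, so $\mathrm{key}(c_{i+1})=\mathrm{key}(c_i)\,\mathtt a$. Thus $c_{i+1}$ is marked unless it is at $f_0$.

The only corner at $f_0$ whose key ends in $\mathtt a$ has the key $\mathtt a$ and lies in the cell of $s$. In that cell, the corner at the head of $s$ has the key $\mathtt{aa}$ and is marked. Hence every cell has a marked corner. By Lemma A.1 and Euler's formula, there are $|V|+|F|-2=m$ marked corners, so each cell has exactly one.

**This state is extreme.** If the corner following $xx'$ at $x$ is marked, its optimal route arrives from $x'$. Then $x'$ is closer to $r$ than $x$ is. This cannot hold at both ends of an edge.

**The search defines an extreme state.** For each down dart $(u,v)$, choose the corner $(v,uv)$. For each open dart, choose the corner of its cell at the face on its left. By the facts in Section 4, these corners form a state.

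Consider an edge $vf$ of $Q$ with $v\in V$, and let $(u,v)$ and $(v,w)=\rho((v,u))$ be the consecutive darts with $f$ on their right. The corners following $vf$ clockwise are $(v,uv)$ and $(f,vw)$. Suppose the first is chosen. Then $(u,v)$ is down, and $(v,w)$ is scanned immediately after it. The reverse dart $(w,v)$ has not been scanned, since $v$ has only just been discovered. So $(v,w)$ is down or open. The chosen corner of $vw$ is therefore at $w$, or at the face on the left of $(v,w)$, which differs from $f$. Thus $(f,vw)$ is not chosen.

By the Clock Theorem, the two states coincide, which gives the rule for types.

Finally, a cell $e$ is bounded by a simple cycle, so its only hole is $Y=E\setminus\{e\}$. We have $Q_Y=Q$, and the ports of $Y$ are the four corners of $e$. The profile specifies $c_0$ and the steps at which the distance increases. The first such step after $c_0$ ends at the marked corner. ∎

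### A.2 Counting profiles

*Proof of Lemma 6.4.* Let $b=b(Y)$. Subdivide each edge of $Q_Y$ into two halves of length $1/2$, and write $\mathrm{dist}$ for distance in this graph. We identify a port with its node. The *pattern* of a node or midpoint $z$ is

$$p(z)_i=\mathrm{dist}(z,y_i)-\mathrm{dist}(z,y_{i-1}).$$

Its entries lie in $\{-1,0,1\}$ and sum to zero.

**Claim 1.** *There are at most $b^2+1$ patterns.*

Fix $z,z'$ and let $g(x)=\mathrm{dist}(z,x)-\mathrm{dist}(z',x)$. By the triangle inequality, $g$ does not decrease along a shortest path towards $z'$, and does not increase along a shortest path towards $z$. For every threshold $\delta$, each of the sets $\{g\ge\delta\}$ and $\{g<\delta\}$ is therefore connected or empty. The ports lie on one face, where disjoint paths cannot join interleaved pairs. So the ports in $\{g\ge\delta\}$ form a cyclic interval.

It follows that $g$ is monotone on each of the two arcs between a port that minimizes it and a port that maximizes it. Since $p(z)_i-p(z')_i=g(y_i)-g(y_{i-1})$, the vector $p(z)-p(z')$ has no four cyclically ordered entries with signs $+,-,+,-$.

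Encode a pattern $p$ by the set $\{2i-1:p_i\ge0\}\cup\{2i:p_i=1\}$. This is an injective map into the $b$-subsets of $\{1,\dots,2b\}$. By the sign property, its images are pairwise weakly separated. Scott's bound proves the claim.

**Claim 2.** *Every profile can be recovered from one pattern and one further bit.*

Let $s$ have the profile $(\pi,\sigma)$, so that $\pi=p(r)$. Let $r=x_0,x_1,\dots,x_k$ be the nodes on the optimal $Y$-route from $s$ to $y_\sigma$. Let $w_j$ be the prefix of its word that ends with the $j$-th advance, with $w_0$ empty. Define

$$I_j=\{i:\mathrm{dist}(r,y_i)=j+\mathrm{dist}(x_j,y_i)\}.$$

If $i\in I_j$, some route to $y_i$ with the minimum number of advances has a word $w_jw$. Then

$$\mathrm{key}_Y(s,y_\sigma)\preceq\mathrm{key}_Y(s,y_i)\preceq w_jw.$$

Both outer words begin with $w_j$, so the middle one does too. Conversely, if $\mathrm{key}_Y(s,y_i)$ begins with $w_j$, then $i\in I_j$. Words with a given prefix form an interval under $\prec$. By Lemma A.1, $I_j$ is therefore a nonempty initial segment of the cyclic sequence $\sigma,\sigma+1,\dots,\sigma-1$. Note that $I_0$ contains every index.

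*Case 1: $I_k$ contains every index.* As $x_k$ is the node of $y_\sigma$, this is the unique port nearest to $r$. The pattern $p(r)$, which has no zero entry, then determines the profile.

*Case 2: otherwise.* Let $j\ge1$ be least such that $I_j$ misses an index, and let $\sigma^*$ be the first index after $I_j$. Since $I_{j-1}$ is full, $p(x_{j-1})=\pi$. Moreover, $x_j$ is closer to $y_i$ than $x_{j-1}$ is exactly when $i\in I_j$. The midpoint $z$ of $x_{j-1}x_j$ thus satisfies

$$\mathrm{dist}(z,y_i)=\mathrm{dist}(x_{j-1},y_i)+\begin{cases}-1/2&\text{if } i\in I_j,\\+1/2&\text{if } i\notin I_j.\end{cases}$$

So $p(z)$ arises from $\pi$ by subtracting $1$ at $\sigma$ and adding $1$ at $\sigma^*$. Its entries lie in $[-1,1]$, which forces $\pi_\sigma=1$ and $\pi_{\sigma^*}=-1$. Hence $p(z)$ has exactly two zeros, and knowing which of them is $\sigma$ recovers $(\pi,\sigma)$.

The presence of zeros tells the two cases apart. This proves Claim 2, and the two claims give the lemma. ∎

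### A.3 Passing profiles to a child

*Proof of Lemma 6.5.* Let $s$ have the profile $(\pi,\sigma)$ on $Y$. Order the ports of $Y$ as $y_\sigma,y_{\sigma+1},\dots$, which is the $\prec$-order of their keys by Lemma A.1.

A port $c$ of $Y'$ lies outside $Y$. Let $y(c)$ be the port at which the optimal $Y'$-route from $s$ to $c$ first leaves $Y$. Up to that point it is a $Y$-route, and every $Y$-route is a $Y'$-route. By (2), its two parts give

$$\mathrm{key}_{Y'}(s,c)=\mathrm{key}_Y(s,y(c))\cdot\mathrm{key}_{Y'}(y(c),c).\tag{4}$$

The first part meets no other port. So if $y$ is an earlier port than $y(c)$, then $\mathrm{key}_Y(s,y)$ is not a prefix of $\mathrm{key}_Y(s,y(c))$, and

$$\mathrm{key}_Y(s,y)\,w\prec\mathrm{key}_Y(s,y(c))\,w'\quad\text{for all words }w,w'.\tag{5}$$

This has two consequences.

(a) The port $y(c)$ is the earliest one that minimizes $\|\mathrm{key}_Y(s,y)\|+\|\mathrm{key}_{Y'}(y,c)\|$. It is a minimizer by (4), and an earlier minimizer would give a smaller route by (5).

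(b) The $\prec$-order of the keys of two ports $c,c'$ of $Y'$ is the order of $y(c)$ and $y(c')$ if these differ. If both equal $y$, it is the $\prec$-order of $\mathrm{key}_{Y'}(y,c)$ and $\mathrm{key}_{Y'}(y,c')$.

The vector $\pi$ gives the numbers $\|\mathrm{key}_Y(s,y)\|$ up to a common additive constant. By (a), the profile therefore determines every $y(c)$. By (4) and (b), it then determines the profile $(\pi',\sigma')$ on $Y'$.

For the running time, (a) evaluates one $y(c)$ in $O(b(Y))$ word operations. By Lemma A.1, the $\prec$-order of the ports of $Y'$ is a rotation of their numbering. We find $\sigma'$ by binary search, comparing ports with the port numbered $1$ through (b).

Once the ports of $Y'$ are listed from $\sigma'$, the map $c\mapsto y(c)$ is non-decreasing by (b). Evaluate it at the middle port and recurse on both halves, restricting the candidates to the corresponding side of the value found. Each level of the recursion examines $O(b(Y)+b(Y'))$ candidates, and there are $O(\log n)$ levels. Equation (4) then gives $\pi'$. ∎

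### A.4 The decomposition

*Proof of Lemma 6.6.* We first split one piece, and then choose the weights so that a potential decreases.

**Claim 3.** *There is a constant $\gamma\ge1$ with the following property. Give the cells of a piece $X$ nonnegative weights of total $W>0$, each at most $W/2$. In linear time, $X$ can be split into two pieces of weight at most $7W/8$ each, with at most $\gamma\sqrt{|X|}$ edges between them.*

Take a weighted centroid of the incidence tree between the nodes and the blocks of $M[X]$, where blocks have weight zero.

If the centroid is a node $e$, then $M[X]-e$ has at most four components. Each has weight at most $W/2$, and their total weight is at least $W/2$. Split off the heaviest one, which cuts at most four edges.

If the centroid is a block $B$, move the weight of every cell to its nearest node of $B$. Each node receives at most $W/2$. If $B$ has two nodes, separate them. Otherwise, the dual of $B$, with every edge subdivided, is simple and biconnected, has $O(|X|)$ nodes, and has faces of length at most eight. Miller's theorem gives a simple cycle of this dual. It splits $B$ into two connected sets of weight at most $2W/3$, with $O(\sqrt{|X|})$ edges between them. In both cases, assign every remaining cell to the side of its nearest node of $B$. This proves the claim.

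Now put $\lambda=448\gamma$, and define

$$\Phi(X)=\lambda^3|X|^{3/2}+b(X)^3,\qquad \nu(X)=\max\{\lambda\sqrt{|X|},\,b(X)\}.$$

Let $|X|\ge2$ and write $\nu=\nu(X)$. If $\nu=\lambda\sqrt{|X|}$, apply Claim 3 with unit weights. Otherwise, weight each cell by its number of edges on the boundary of $X$. This is allowed because these weights are at most $4$ and $b(X)\ge8$.

Let the children $X_1,X_2$ inherit $\beta_1,\beta_2$ of the boundary edges of $X$. Then $b(X_i)\le\beta_i+(\gamma/\lambda)\nu$ and $\beta_i\le\nu$, so

$$b(X_i)^3\le\beta_i^3+7(\gamma/\lambda)\nu^3=\beta_i^3+\nu^3/64.$$

We always have $|X_1|^{3/2}+|X_2|^{3/2}\le|X|^{3/2}$ and $\beta_1^3+\beta_2^3\le b(X)^3$. For the quantity that was balanced, the right-hand side can be multiplied by $\sqrt{7/8}\le15/16$. That quantity contributes $\nu^3$ to $\Phi(X)$. Hence

$$\Phi(X_1)+\Phi(X_2)\le\Phi(X)-\nu^3/16+\nu^3/32=\Phi(X)-\nu^3/32.$$

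Summing over all split pieces gives $\sum\nu(X)^3\le32\,\Phi(E)=O(n^{3/2})$. Since $\mu\le2\nu$, and the $m$ single cells have $\mu=5$, the stated sum follows. Splitting $X$ takes time $\widetilde O(|X|)$, and $|X|\le\mu(X)^3$, which gives the time bound. ∎

### A.5 Comparing codes

*Proof of Lemma 6.7.* Replace the labels by their ranks. The *record* of a scanned dart with head $v$ consists of its type and the pair $(\kappa(v),\zeta(v))$. Let $L_s(k)$ list the first $k$ records of $\tau_s$. An open dart is *pending* until its reverse has been scanned.

In terms of discovery numbers, $L_s(k)$ determines the tree explored so far, the current node, and the pending darts. Together with the label of the root, it determines the code produced so far. Close darts produce no entry of the code, so we must check that they cannot cause the first difference between two lists of records.

**Claim 4.** *The next scanned dart is a close dart if and only if some pending dart has the current node as its head.*

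The forward direction is immediate. Conversely, let $w$ be the current node, let $(y,w)$ be pending, and suppose that the next dart $(w,z)$ is not a close dart. The node $y$ lies in the fully explored subtree of a child $x$ of $w$. The darts $(w,x),(w,z),(w,y)$ are scanned in this order, and the dart to the parent of $w$, if there is one, comes after them. So $(w,z)$ is down or open.

If it is open, $z$ is a proper ancestor of $w$. If it is down, follow a path from $z$ to $x$ in the connected graph $G-w$, up to its first discovered node. That node has an undiscovered neighbor, so it is unfinished, and hence is a proper ancestor of $w$. In both cases $w$ has a parent, and $z$ is joined to this parent by a path of undiscovered nodes and proper ancestors of $w$.

This path avoids the cycle formed by the edge $yw$ and the tree path from $w$ to $y$. But the order of the darts around $w$ puts $z$ and the parent on opposite sides of that cycle. This contradiction proves the claim.

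To compare $\mathrm{code}(s)$ and $\mathrm{code}(s')$, first compare the labels of the roots. If they agree, let $k$ be largest with $L_s(k)=L_{s'}(k)$. If $k=2m$, the codes are equal.

Otherwise, by Claim 4, either both next darts are close darts or neither is. If both were, each would close the most recent pending dart, and their records would agree. So neither is. The type of each is then determined by $\kappa$ at its head: it is down for a new number, up for the number of the parent, and open otherwise. The two records therefore differ in their pairs $(\kappa,\zeta)$. These pairs are the next entries of the two codes, and they decide the comparison.

It remains to find $k$ and these pairs. Let $P_s(k)$ be $L_s(k)$ with the numbers $\kappa$ erased. Let $R_s(k)$ list, in tour order, the types of the darts after position $k$ whose reverses are at positions at most $k$.

**Claim 5.** *$L_s(k)=L_{s'}(k)$ if and only if $P_s(k)=P_{s'}(k)$ and $R_s(k)=R_{s'}(k)$.*

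Let $v_0,\dots,v_h$ be the tree path from the current node to the root, and let $j_i$ count the pending darts with head $v_i$. Then

$$R_s(k)=\mathrm{close}^{j_0}\ \mathrm{up}\ \mathrm{close}^{j_1}\ \mathrm{up}\cdots\mathrm{up}\ \mathrm{close}^{j_h},$$

so $L_s(k)$ determines both words.

Conversely, the types in $P_s(k)$ followed by $R_s(k)$ describe the tour restricted to the edges met in its first $k$ steps. The down and up letters of this sequence give the explored tree, its discovery numbers, and the tail of each dart. Matching both kinds of parentheses pairs each dart with its reverse, and so gives its head. This recovers $L_s(k)$ and proves the claim.

**Computing the two words.** For a block $w$ of a tour, match the two kinds of parentheses separately within $w$. Let $\mathrm{red}(w)$ be the sequence of types of its unmatched up and close letters. Let $\alpha(w)$ and $\beta(w)$ count its unmatched down and open letters. Then $R_s(k)$ is $\mathrm{red}$ of the suffix of $\tau_s$ after position $k$.

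To obtain $\mathrm{red}(ww')$, delete from $\mathrm{red}(w')$ its first $\alpha(w)$ up letters and its first $\beta(w)$ close letters, as far as they exist, and append the result to $\mathrm{red}(w)$. The surviving letters before the last deleted letter are all of one kind. So the appended word is a power of one letter followed by a suffix of $\mathrm{red}(w')$. With the $O(n)$ powers prepared in advance, this takes $O(1)$ word operations. The counts $\alpha$ and $\beta$ are updated from the numbers of deleted letters.

Represent every word of the SLPs by a persistent balanced tree, which creates $O(S\log n)$ tree nodes. Annotate each node with $\mathrm{red},\alpha,\beta$ and with its word of types and head labels, using one collection of dynamic words for both embeddings. Any prefix or suffix of a tour is covered by $O(\log n)$ nodes. So $P_s(k)$ and $R_s(k)$ take time $\widetilde O(1)$, and Claim 5 lets us find $k$ by binary search.

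**Reading one record.** The counts stored in the tree nodes also locate, in time $\widetilde O(1)$, the partner of any parenthesis and the last unmatched down letter of any prefix. The head of a dart is the tail of its partner. That tail was discovered by the last unmatched down letter of the prefix before the partner, or is the root if there is no such letter. Its number $\kappa$ is one plus the rank of that letter among all down letters, or $1$ for the root. The label of the head is stored. ∎

### A.6 The main statements

*Proof of Theorem 6.2(1).* Use the decomposition of Lemma 6.6. By Lemma 6.4, the number of classes of a piece $X$ is at most

$$2|X|+\sum_{Y}2\big(b(Y)^2+1\big)=O(\mu(X)^2),$$

where the sum ranges over the holes of $X$.

**Classes determine types.** Let $X$ have the children $X'$ and $X''$. One hole $Y'$ of $X'$ is the union of $X''$ and the holes of $X$ adjacent to $X''$. The other holes of $X'$ are the remaining holes of $X$. By Lemma 6.5, each class of $X$ therefore lies within a class of $X'$, and symmetrically within a class of $X''$.

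For a single cell, the class determines the types of its two darts. This follows from Lemma 6.3 for starts outside the cell, and a start inside the cell is itself a down dart. By induction, a class of $X$ determines the types of all darts in $X$.

**Classes determine segments.** An $X$-segment of $\tau_s$ continues from $d$ to $\mathrm{next}(d)$ exactly when $\mathrm{next}(d)$ lies in $X$ and differs from $s$. The second condition matters only if $s$ lies in $X$, and then $s$ is alone in its class. By (1), the set of $X$-segments thus depends only on the class.

Every segment begins with $s$, or with a dart $d$ whose predecessor lies outside $X$. In the latter case, the edge of $Q$ joining the tail of $d$ to the face on its right separates the cell of $d$ from the cell of its predecessor. Distinct darts give distinct edges of $Q$, so there are at most $b(X)+1$ segments.

**Counting concatenations.** The $X$-segments of a class are concatenations of the segments of its classes in $X'$ and $X''$, each used exactly once. This takes at most $b(X')+b(X'')+2=O(\mu(X))$ concatenations. A single cell needs $O(1)$ words. At the root, the only segment of the class $\{s\}$ is $\tau_s$. The size of the SLP is therefore

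$$\sum_XO(\mu(X)^3)=O(n^{3/2}).$$

Replacing each letter by the at most two darts it contributes to the walk, and omitting empty words, gives an SLP for the walks that is at most a constant factor larger. Appendix B proves the time bound. ∎

*Proof of Theorem 6.2(2).* By the last step of the preceding proof, it suffices to consider walks. For $k\ge2$, take the square grid on $\{-3k,\dots,3k\}^2$ and add one node adjacent to all its boundary nodes. This is a triconnected plane graph with $n=(6k+1)^2+1$ nodes. Write $\mathsf N,\mathsf E,\mathsf S,\mathsf W$ for the directions of the grid darts.

Start northwards from a node $p\in\{-k,\dots,k\}^2$. At each new interior node, the search first tries to turn right. If that neighbor has been discovered, the walk visits it and returns, and then tries to go straight. Until it reaches the boundary, the search therefore follows the square spiral whose down darts have directions

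$$\mathsf N\,\mathsf E\,\mathsf S^2\,\mathsf W^2\,\mathsf N^3\,\mathsf E^3\,\mathsf S^4\,\mathsf W^4\cdots.$$

For $1\le i\le k$, the run $\mathsf N^{2i+1}$ leads from $p+(-i,-i)$ to $p+(-i,i+1)$, and the boundary has not yet been reached. Around this run, the walk contains a block $w_{p,i}$ with directions

$$\mathsf S\,\mathsf W\,\mathsf N\,(\mathsf E\,\mathsf W\,\mathsf N)^{2i}\,\mathsf E\,\mathsf S.$$

The length of this block determines $i$, and its first dart then determines $p$. So these are $(2k+1)^2k$ distinct words.

Given an SLP for the walks, assign $w_{p,i}$ to the first word of the SLP that contains it. That word is a concatenation $uv$, and the occurrence meets both $u$ and $v$. The only southward darts of $w_{p,i}$ are its first and last. The occurrence must therefore run from the last southward dart of $u$ to the first southward dart of $v$. Thus each concatenation is assigned at most one block, and the SLP has size at least $(2k+1)^2k=\Omega(n^{3/2})$. ∎

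*Proof of Theorem 6.1.* Compute an embedding in linear time, and apply Theorem 6.2(1) to it and to its mirror image. By Lemma 6.7, after a further $\widetilde O(n^{3/2})$ time, the $4m$ codes can be sorted in time $\widetilde O(n)$. The same comparisons identify all least pairs, and one run of the walk from any of them writes out the canonical code. ∎

*Proof of Corollary 6.8.* By Whitney's theorem, an isomorphism maps the pairs of an embedding and a start bijectively onto those of the other graph, and it preserves their tours. This gives invariance. The tours do not depend on the features, so (3) is a composition of continuous maps. Evaluating the SLPs with matrices in place of letters gives the operation count.

Two given graphs involve only finitely many triples of a type, a tail label, and a head label. Number these triples by distinct digits $x\in\{0,\dots,B-1\}$, with $B\ge2$, and let the maps $A_\theta$ send each triple to $\begin{pmatrix}B&x\\0&1\end{pmatrix}$. A product of such matrices determines the length and the digits of its sequence. By the argument of Claim 5 with $k=2m$, this sequence determines the labeled graph up to isomorphism.

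Non-isomorphic graphs therefore give disjoint finite sets of products. Choose the inner MLP to be $1$ on the first set and $0$ on the second, and the outer MLP to separate the two resulting sums. ∎

## B Runtime analysis of AllWalks

Lemmas 6.6 and 6.7 account for Split and Compare. We show that Descend and Assemble take time $\widetilde O(\mu^3)$ at a piece $X$, where $\mu=\mu(X)$.

**Data stored at a piece.** We store the cells of $X$, its boundary edges with the hole behind each, and its classes. A class is represented by a start in $X$, or by a hole and a profile. For each hole $Y$, we also store a *table* of the words $\mathrm{key}_Y(c,y)$, for all inlets $c$ and ports $y$ of $Y$. The root has no holes. The words $\mathtt t^j$ for $j\le4m$ are prepared once.

**Complexity of computing keys.** Let $X'$ be a child of $X$, and let $Y'$ be its one new hole. The boundary cycle, ports, and inlets of $Y'$ are found from the stored data in time $\widetilde O(|X|)$. Form a digraph on the $4|X|$ corners of $X$, with three kinds of arcs:

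1. every advance within $X$ along an edge of $Q_{Y'}$, labeled $\mathtt a$;
2. an arc from each corner to the next corner of $X$ clockwise around the same node, labeled by the required power of $\mathtt t$;
3. for each hole $Y\subseteq Y'$ of $X$, an arc from each inlet to each port, labeled by its table entry.

Every arc represents a $Y'$-route. Conversely, a $Y'$-route between corners of $X$ consists of moves within $X$ and excursions outside $X$. Each excursion stays in one hole $Y$ and leads from an inlet to a port. If $Y\subseteq Y'$, the excursion is a $Y$-route, so its word is at least the label of an arc of the third kind. Otherwise, no cell of $Y$ has an edge in $Q_{Y'}$. The excursion then consists of turns only, and is an arc of the second kind. By (2), the least words of paths in this digraph are exactly the keys $\mathrm{key}_{Y'}$.

Dijkstra's algorithm applies, because the order satisfies (2) and the empty word is least. Run it backwards from each port of $Y'$. The digraph has $O(|X|+b(X)^2)=O(\mu^2)$ arcs, and there are $O(\mu)$ ports, so this takes time $\widetilde O(\mu^3)$. It yields the table of $Y'$, the profile on $Y'$ of every start in the other child, and the keys required by Lemma 6.5.

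**Complexity of Descend.** By Lemma 6.5, each of the $O(\mu^2)$ classes in a hole $Y\subseteq Y'$ receives its new profile in time $\widetilde O(\mu)$. The classes in other holes, and the starts in $X'$, carry over unchanged. Sorting the profiles merges equal ones in time $\widetilde O(\mu^3)$.

**Complexity of Assemble.** With every segment, store its first dart and the successor of its last dart under (1). For one class, matching these darts by sorting links the $O(\mu)$ segments of the children in time $\widetilde O(\mu)$. If the class is a start $s$ in $X$, we omit the link into $s$. All classes together take time $\widetilde O(\mu^3)$.

**Overall complexity.** By Lemma 6.6, these costs sum to $\widetilde O(n^{3/2})$. Every step is deterministic.
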